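# Joint Routing and OSNR Optimization in Equalized Optical Networks: Size-Independent Guarantees via a Loop Release Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the joint choice of routes and powers for meeting optical signal-to-noise ratio (OSNR) targets on an arbitrary topology. The network is limited by amplifier noise, each link is a uniform chain of constant-power amplifiers, powers can be equalized at the nodes, and channels do not compete for wavelengths. For fixed routes, the achievable targets are characterized exactly by the spectral radius of a symmetric matrix. For free routes, a randomized polynomial-time algorithm comes within a factor $4\kappa(1+\delta)$ of the optimal OSNR margin, for any $\delta>0$. Here $\kappa$ measures gain ripple and equals 1 for flat gain. With prescribed route lists, achieving any factor below $(3+\kappa)/2$ is NP-hard. The main tool is an on-line algorithm valid for any nonnegative system matrix. It is given route distributions with total load at most $\lambda$ and individual load at most $\epsilon$, as measured by matrix moments. If $\sqrt\lambda+\sqrt\epsilon<1$, it serves any add/drop sequence fixed in advance, and the expected number of reroutings per added channel is bounded independently of network size. This threshold is sharp.

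**Index Terms**—Optical networks, optical signal-to-noise ratio, routing, power control, nonnegative matrices, approximation algorithms.

## I. INTRODUCTION

A reconfigurable optical network must keep every channel above its OSNR target as channels are added and dropped. It can do so by adjusting powers and by choosing routes. The two decisions are coupled, because the channels on a link share the fixed output power of its amplifiers.

Power adjustment on a single link was studied in [2], [3]. Pavel [1] developed a multi-link model with a nonnegative system matrix. In that model the targets are feasible when a spectral radius is below one, and an iteration of the Foschini–Miljanic type [4] then finds the powers. Later work added power constraints and adjustment at intermediate nodes [5], [6], as well as fiber nonlinearity [7]. In all of this work the routes are given. This leaves open which demands a reconfigurable network can carry, and what should be done when a new channel pushes the spectral radius above one.

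Joint routing and power allocation has been approached by decomposition and numerical optimization [8], [9]. We know of no earlier polynomial-time method whose worst-case OSNR loss is independent of network size. The wireless problem of base station assignment is tractable [10], but there a user's choice changes one row of the system matrix, whereas a route changes both a row and a column. Randomized rounding of flows [11] overloads some link by a factor that grows with the network. For hard link capacities in directed graphs, such growth is unavoidable under a standard complexity assumption [12].

We show that OSNR constraints behave differently. Under the assumptions of Section II (amplifier noise only, uniform links, node equalization and no wavelength contention), we obtain three results.

- The achievable targets for fixed routes are determined exactly.
- Routes and powers can be optimized together with a loss that depends only on gain ripple. For flat gain the guarantee is arbitrarily close to a factor of 4, or about 6 dB. With route lists, any factor below 2 is NP-hard.
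- Given route distributions that satisfy a sharp load condition, any add/drop sequence fixed in advance can be served with a bounded expected number of reroutings per added channel.

The last result is the basis of the second. It rests on a procedure that we call *loop release*. A new channel measures the gain of the feedback loop that it closes through the power controllers of the other channels. It is admitted with probability one minus this gain, if that is positive. Otherwise, the channels on one randomly selected loop choose their routes again.

The closest mathematical result is that of Marcus, Spielman and Srivastava [13, Theorem 1.4]. If independent, finitely supported random vectors satisfy $\sum_i\mathbb E v_iv_i^*=I$ and $\mathbb E\|v_i\|^2\le\epsilon$, then $\|\sum_i v_iv_i^*\|\le(1+\sqrt\epsilon)^2$ with positive probability. For flat gain, their theorem gives the existence part of our Corollary 1. Polynomial-time algorithms for the associated signing problem have recently appeared [14]–[16], and paving of nonnegative matrices goes back to [17]. The algorithms in [14]–[16] are off-line and concern sums of Hermitian matrices. Loop release requires nonnegative entries, but it requires neither symmetry nor semidefiniteness, and it handles additions and drops. Its analysis combines loop erasure [18], [19] with ideas from the constructive local lemma [20], [21] and the counting method of [22].

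Section II gives the model and Section III treats fixed routes. Section IV develops the on-line algorithm. Section V treats joint optimization and its limits. Section VI gives a numerical example and Section VII concludes. Proofs are in the appendices.

## II. NETWORK OSNR MODEL

Consider a directed network with links $\mathcal L=\{1,\dots,L\}$ and channels $\mathcal M=\{1,\dots,m\}$. Channel $i$ has route $R_i$, transmitter power $u_i>0$, transmitter noise $n_{0,i}>0$ and OSNR target $\gamma_i>0$. The set of channels on link $l$ is $\mathcal M_l$. We make three assumptions.

(A.i.1) Link $l$ consists of $N_l$ identical spans. Each amplifier has gain shape $G_{l,i}>0$, holds the total signal power at $P_l$, and adds amplified spontaneous emission (ASE) of power $ASE_{l,i}>0$ to channel $i$. ASE does not saturate the amplifiers. Crosstalk and nonlinearity are neglected.

(A.i.2) The power $p_{l,i}>0$ with which channel $i$ enters link $l$ can be set by an equalizer, which scales the signal and noise of that channel equally.

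(A.i.3) Each channel has its own wavelength, available on all its admissible routes.

Assumption (A.i.1) is the setting of [1, Lemma 2], with the ASE taken to be the same in all spans of a link. Assumption (A.i.2) is as in [5].

Define

$$a_{l,i}=\frac{N_l\,ASE_{l,i}}{P_l},\qquad S_{l,i,j}=\frac1{N_l}\sum_{k=1}^{N_l}\left(\frac{G_{l,j}}{G_{l,i}}\right)^{k-\frac{N_l+1}2},\qquad w_{l,i}=\frac{p_{l,i}\,G_{l,i}^{(N_l+1)/2}}{\sqrt{a_{l,i}}}.$$

*Lemma 1:* Under (A.i.1)–(A.i.3),

$$\frac1{OSNR_i}=\frac{n_{0,i}}{u_i}+\sum_{l\in R_i}\sum_{j\in\mathcal M_l}\sqrt{a_{l,i}a_{l,j}}\;S_{l,i,j}\,\frac{w_{l,j}}{w_{l,i}}. \tag{1}$$

Moreover, $S_{l,i,j}=S_{l,j,i}\ge1$ and $S_{l,i,i}=1$.

*Proof:* Appendix I.

We call $\kappa=\max_{l,i,j} S_{l,i,j}$ the *ripple factor*.

*Remark 1:* Summing the series gives $S_{l,i,j}\le\sinh(t)/t$, where $2t=N_l|\ln(G_{l,j}/G_{l,i})|$. Thus $\kappa<1.021$ if the ripple accumulated over each link is at most 3 dB, and $\kappa<1.24$ if it is at most 10 dB.

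## III. NETWORK OSNR OPTIMIZATION: FIXED ROUTES

The *margin* of a power setting is $\min_i OSNR_i/\gamma_i$. Define the symmetric matrices

$$\Gamma_{i,j}=\sum_{l\in R_i\cap R_j}\sqrt{a_{l,i}a_{l,j}}\;S_{l,i,j},\qquad K_{i,j}=\sqrt{\gamma_i\gamma_j}\;\Gamma_{i,j}, \tag{2}$$

and let $\rho(\cdot)$ denote the spectral radius.

*Theorem 1:* Assume (A.i.1)–(A.i.3) and fix the routes. The supremum of the margin over all transmitter powers and equalizer settings is $1/\rho(K)$. The targets are achievable if and only if $\rho(K)<1$. Every achievable target vector is achieved with $w_{l,i}=u_i$ on all links, in which case

$$OSNR_i=\frac{u_i}{n_{0,i}+\sum_j\Gamma_{i,j}u_j}. \tag{3}$$

*Proof:* Appendix I.

*Remark 2:* This setting needs only static filters and one flat gain per link. Place a filter of shape $\sqrt{a_{l,i}}\,G_{l,i}^{-(N_l+1)/2}$ before link $l$, and one of shape $G_{l,i}^{-(N_l-1)/2}/\sqrt{a_{l,i}}$ after it. Let the flat gain restore the total power that entered the first filter. Every channel then has power $u_i$ at every node. The filters do not depend on the routes or targets.

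*Remark 3:* Equation (3) has the form studied in [1], with a constant matrix. By [1, Theorem 2], if $\rho(K)<1$ and $0<\mu<2/(1+\rho(K))$, the update

$$u_i\leftarrow(1-\mu)u_i+\mu\gamma_i\,\frac{u_i}{OSNR_i} \tag{4}$$

converges geometrically to powers that meet the targets. With the filters of Remark 2, it therefore reaches every target vector that any equalization policy can reach.

## IV. NETWORK OSNR OPTIMIZATION: ON-LINE ALGORITHM

Let channel $i$ have a finite nonempty set $\mathcal A_i$ of admissible routes. Routes carry the label of their channel, so these sets are disjoint. Formula (2) defines an entry $K_{R,Q}$ for each pair of routes. Except where the optical model is named, $K$ may be any nonnegative matrix indexed by routes throughout this section.

A *routing* $\sigma$ of a set of channels assigns a route $\sigma_i\in\mathcal A_i$ to each of them. Write

$$K_\sigma=[K_{\sigma_i,\sigma_j}],\qquad D(\sigma)=\det(I-K_\sigma),$$

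with $D=1$ for the empty routing. We call $\sigma$ *feasible* if it is empty or $\rho(K_\sigma)<1$.

Suppose each channel has a probability distribution $(x_R)_{R\in\mathcal A_i}$, and let $X=\operatorname{diag}(x_R)$. For $\lambda,\epsilon>0$, a set of channels is *$(\lambda,\epsilon)$-bounded* if, with the matrices restricted to its routes,

$$\sum_{R\in\mathcal A_i}\big[(XK)^k\big]_{R,R}\le\epsilon\lambda^{k-1}\qquad\text{for every channel } i \text{ in the set and all } k\ge1. \tag{5}$$

This property passes to subsets. The next lemma shows that $\lambda$ measures total load and $\epsilon$ measures the load of one channel.

In the optical model, associate with $R\in\mathcal A_i$ the vector $b_R\in\mathbb R^L$ with entries $\sqrt{\gamma_ia_{l,i}}$ for $l\in R$ and zero elsewhere. By Lemma 1,

$$b_R^Tb_Q\le K_{R,Q}\le\kappa\,b_R^Tb_Q,\qquad K_{R,R}=\|b_R\|^2. \tag{6}$$

Vector norms are Euclidean and matrix norms are spectral. Set

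$$M=\sum_Rx_Rb_Rb_R^T,\qquad \epsilon_x=\max_i\sum_{R\in\mathcal A_i}x_R\|b_R\|^2.$$

*Lemma 2:*

(i) Any nonnegative $K$ satisfies (5) if its entries are at most $\epsilon$ and $\sum_QK_{R,Q}x_Q\le\lambda$ for every $R$.

(ii) In the optical model, (5) holds with $(\lambda,\epsilon)=(\kappa\|M\|,\kappa\epsilon_x)$. It also holds with $(\lambda,\epsilon)=(\rho(XK),\kappa^2\epsilon_x)$.

*Proof:* Appendix II.

Consider a feasible routing $\sigma$ of a set $U$, and extend it to $\sigma'$ by giving a route to a channel $i\notin U$. Index the entries of $K_{\sigma'}$ by channels. The *loop gain* of channel $i$ is

$$r=K_{i,i}+K_{i,U}(I-K_\sigma)^{-1}K_{U,i}. \tag{7}$$

A *loop* is a sequence $c=(i,j_1,\dots,j_s)$, where $s\ge0$ and the $j_t$ are distinct members of $U$. Its size is $s+1$. Define

$$K_c=K_{i,j_1}K_{j_1,j_2}\cdots K_{j_s,i},\qquad \pi_c=K_c\,\frac{D(\sigma-c)}{D(\sigma)}. \tag{8}$$

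Here $K_c=K_{i,i}$ when $s=0$, and $\sigma-c$ is $\sigma$ with $j_1,\dots,j_s$ removed.

*Lemma 3:* For feasible $\sigma$ the following hold.

(i) $0<D(\sigma)\le D(\sigma-j)\le1$ for every $j\in U$.

(ii) $D(\sigma')=(1-r)D(\sigma)$, and $\sigma'$ is feasible if $r<1$.

(iii) $\sum_c\pi_c=r$. If $r>0$, a loop with distribution $\pi_c/r$ can be drawn in polynomial time.

*Proof:* Appendix II.

Running times count real arithmetic operations, including square roots and random draws.

*Algorithm (loop release):* Start with an empty network. A dropped channel is simply removed. An added channel is marked as waiting, and the following *attempt* is repeated until no channel waits.

1. The waiting channel $i$ of least index draws a fresh route from its distribution and finds its loop gain $r$ relative to the admitted channels.
2. With probability $\max(1-r,0)$, it is admitted on that route.
3. Otherwise a loop $(i,j_1,\dots,j_s)$ is drawn with probability $\pi_c/r$. Channels $j_1,\dots,j_s$ release their routes and wait together with $i$.

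The algorithm does not use $\lambda$ or $\epsilon$. We assume the following.

(A.ii.1) The add/drop sequence and the route distributions do not depend on the random choices of the algorithm. Future events need not be known to it.

*Theorem 2:* Let $K$ be any nonnegative matrix. Under (A.ii.1), consider a sequence with $n$ additions in which the set of channels present is always $(\lambda,\epsilon)$-bounded, with

$$\theta=(\sqrt\lambda+\sqrt\epsilon)^2<1.$$

Then the routing of the admitted channels is feasible at all times. With $\beta=1+\sqrt{\epsilon/\lambda}$, the total number $T$ of attempts satisfies

$$\Pr[T\ge t]\le\beta^n\theta^{\,t-n}\quad(t=1,2,\dots),\qquad \mathbb E[T-n]\le\frac{n\ln\beta+1}{\ln(1/\theta)}. \tag{9}$$

In particular, every added channel is served almost surely. The number of reroutings of admitted channels is at most $T-n$.

*Proof:* Appendix II.

*Remark 4:* In the optical model, an attempt can be made by probing [24], given exact steady-state measurements. Hold $u_i$ fixed while the admitted channels run (4). The power that channel $i$ would need is affine in $u_i$ with slope $r$, so two probes determine $r$.

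The probes also give each admitted channel its response $h_j=\partial u_j/\partial u_i$. Put $h_i=1$. Start a token at $i$ and pass it from $j$ to $k$ with probability proportional to $\Gamma_{j,k}h_k$, until it returns to $i$. The transition probabilities telescope, so each trajectory has probability equal to its product of $K$-entries divided by $r$. By the proof of Lemma 3, its loop erasure has distribution $\pi_c/r$. The token moves only between channels that share a link. Released channels are out of service until they are readmitted.

*Corollary 1:* If $m$ channels are $(\lambda,\epsilon)$-bounded, with any $\lambda,\epsilon>0$, some routing satisfies

$$\rho(K_\sigma)\le(\sqrt\lambda+\sqrt\epsilon)^2.$$

For $\delta>0$, a routing within a factor $1+\delta$ of this bound is found in at most $m+(m\ln\beta+1)/\ln(1+\delta)$ expected attempts.

*Proof:* Apply Theorem 2 to $K/((1+\delta)\theta)$ and $m$ additions. Since there are finitely many routings, letting $\delta\to0$ gives the first claim. ■

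*Remark 5:* Suppose channel $i$ could be split into sub-bands of relative widths $x_R$, each with the gain and target of channel $i$ and sent on route $R$. ASE is proportional to bandwidth, so by Theorem 1 the best margin would be $1/\rho(XK)$. Lemma 2 and Corollary 1 give an unsplit routing with

$$\rho(K_\sigma)\le\big(\sqrt{\rho(XK)}+\kappa\sqrt{\epsilon_x}\big)^2.$$

For bounded ripple, the advantage of splitting therefore vanishes as $\epsilon_x/\rho(XK)\to0$, uniformly over all topologies.

## V. NETWORK OSNR OPTIMIZATION: JOINT ROUTING AND POWER CONTROL

We now suppose that no route distributions are given. Each $\mathcal A_i$ is either an explicit list or the set of all simple paths between two nodes in a given subgraph. Let $\sigma^*$ minimize $\rho(K_\sigma)$, and set

$$\rho^*=\rho(K_{\sigma^*}),\qquad \epsilon^*=\max_i\|b_{\sigma_i^*}\|^2\le\rho^*.$$

By Theorem 1, $1/\rho^*$ is the supremum of the margin over routes, transmitter powers and equalizer settings.

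*Theorem 3:* Assume (A.i.1)–(A.i.3). There is a randomized algorithm which, given $0<\delta\le1$, always returns a routing with

$$\rho(K_\sigma)\le(1+\delta)\,\kappa\big(\sqrt{\rho^*}+\sqrt{\epsilon^*}\big)^2\le4\kappa(1+\delta)\rho^*. \tag{10}$$

Its expected running time is polynomial in the input size, $\ln\kappa$ and $1/\delta$.

*Proof:* Appendix III.

The route distributions computed in this proof can also be used in Theorem 2. If they satisfy its load condition for a set of potential channels, they do so for every subset that is later switched on.

The next result shows that the threshold in Theorem 2 is sharp. It also shows that, unless P = NP, the dependence on $\kappa$ in Theorem 3 has the right order.

*Theorem 4:* Consider optical networks satisfying (A.i.1)–(A.i.3), with explicit route lists.

(i) For all $\lambda,\epsilon>0$ and $C<(\sqrt\lambda+\sqrt\epsilon)^2$, there is a $(\lambda,\epsilon)$-bounded flat-gain instance in which every routing has $\rho(K_\sigma)>C$. Hence a feasible routing need not exist when $\sqrt\lambda+\sqrt\epsilon>1$.

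(ii) Fix a rational $g\ge1$ and let $\kappa=(g+1/g)/2$. For networks with ripple factor at most $\kappa$, it is NP-hard to approximate $\rho^*$ within any constant factor below $(3+\kappa)/2$, even with equal targets.

*Proof:* Appendix IV.

## VI. NUMERICAL EXAMPLE

We evaluate the bounds for the link parameters of [1]: ten spans, 15 dB span loss, 5.2 dB noise figure and 8 dBm total power. Take flat gain, a 12.5 GHz noise bandwidth and 21 dB targets. Then $\gamma_ia_{l,i}\approx0.033$, so $\epsilon=0.1$ covers routes of up to three links. Theorem 2 applies for loads $\lambda<0.467$.

At 18 dBm total power we may take $\epsilon=0.01$, and the theorem applies for $\lambda<0.81$. This is within 0.92 dB of the limit $\lambda=1$ for split channels. At $\lambda=0.5$, a sequence with $n$ additions causes at most $0.31n+2.4$ expected reroutings, however large the network.

To illustrate one attempt, suppose channels 1 and 2 are admitted, channel 3 tries a route, and all entries of $K_{\sigma'}$ equal 0.3. Then $D(\sigma)=0.4$, $D(\sigma')=0.1$ and $r=0.75$. The outcomes are as follows.

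| Outcome | Probability |
|---|---|
| Channel 3 is admitted | 0.25 |
| Loop $(3)$ | 0.30 |
| Loops $(3,1)$ and $(3,2)$ | 0.1575 each |
| Loops $(3,1,2)$ and $(3,2,1)$ | 0.0675 each |

The algorithm may thus refuse a feasible route. This keeps the network from accumulating in nearly singular states, and it is what makes inequality (12) below hold.

## VII. CONCLUSION

For equalized, ASE-limited networks with uniform links and no wavelength contention, we determined the achievable OSNR region for fixed routes. We showed that routing and power control can be optimized together with a loss independent of network size. Given suitable route distributions, loop release maintains feasibility under add/drop sequences fixed in advance, up to a sharp load threshold.

For flat gain and route lists, the best polynomial-time factor lies between 2 and 4 unless NP has randomized polynomial-time algorithms. Its exact value remains open, as do extensions to wavelength contention and fiber nonlinearity.

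## APPENDIX I
### PROOF OF LEMMA 1 AND THEOREM 1

*Proof of Lemma 1:* By (A.i.1), the signal power of channel $i$ after amplifier $k$ of link $l$ is

$$\frac{P_l\,G_{l,i}^k\,p_{l,i}}{\sum_{j\in\mathcal M_l}G_{l,j}^k\,p_{l,j}}.$$

Every element scales signal and accumulated noise equally. The noise-to-signal ratio therefore starts at $n_{0,i}/u_i$ and grows at each amplifier by $ASE_{l,i}$ divided by this power. Summing gives

$$\frac1{OSNR_i}=\frac{n_{0,i}}{u_i}+\sum_{l\in R_i}\frac{a_{l,i}}{N_l}\sum_{j\in\mathcal M_l}\sum_{k=1}^{N_l}\left(\frac{G_{l,j}}{G_{l,i}}\right)^k\frac{p_{l,j}}{p_{l,i}}.$$

Substituting $w$ for $p$ yields (1). The map $k\mapsto N_l+1-k$ negates the exponents in $S_{l,i,j}$, which proves symmetry. The terms being averaged have geometric mean one, so $S_{l,i,j}\ge1$, with equality for $i=j$. ■

*Proof of Theorem 1:* The upper bound on the margin uses a weighted average of the Friedland–Karlin type [23]. Let $v\ge0$ be a unit eigenvector of $K$ for $\rho(K)$. On every link,

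$$v_i^2\gamma_i\frac{w_{l,j}}{w_{l,i}}+v_j^2\gamma_j\frac{w_{l,i}}{w_{l,j}}\ge2v_iv_j\sqrt{\gamma_i\gamma_j}.$$

Using (1), the symmetry of $S$ and $n_{0,i}>0$, we obtain

$$\sum_iv_i^2\frac{\gamma_i}{OSNR_i}>v^TKv=\rho(K).$$

Thus every setting has margin strictly below $1/\rho(K)$.

Conversely, $w_{l,i}=u_i$ turns (1) into (3). The matrix $\widehat\Gamma=\operatorname{diag}(\gamma)\Gamma$ is similar to $K$. For $0<t<1/\rho(K)$, the vector

$$u=\sum_{k\ge0}(t\widehat\Gamma)^k\,t\operatorname{diag}(\gamma)\,n_0$$

is finite and positive, and it gives $OSNR_i=t\gamma_i$ for every $i$. All the claims follow. ■

## APPENDIX II
### PROOF OF LEMMAS 2, 3 AND THEOREM 2

*Proof of Lemma 2:* (i) The row sums of $(KX)^{k-1}$ are at most $\lambda^{k-1}$. Hence

$$[(XK)^k]_{R,R}=x_R\sum_Q[(KX)^{k-1}]_{R,Q}K_{Q,R}\le x_R\,\epsilon\lambda^{k-1}.$$

Summing over $R\in\mathcal A_i$ gives (5).

(ii) By (6),

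$$[(XK)^k]_{R,R}\le\kappa^kx_R\,b_R^TM^{k-1}b_R\le\kappa^kx_R\|b_R\|^2\|M\|^{k-1}. \tag{11}$$

This proves the first claim.

For the second, let $Y=X^{1/2}KX^{1/2}$. This matrix is symmetric with norm $\lambda=\rho(XK)$, and $\lambda\ge\|M\|$ by the lower bound in (6). For $k\ge2$, the case $k=2$ of (11) gives

$$[(XK)^k]_{R,R}=[Y^k]_{R,R}\le\lambda^{k-2}[Y^2]_{R,R}\le\kappa^2x_R\|b_R\|^2\lambda^{k-1}.$$

For $k=1$, use $K_{R,R}=\|b_R\|^2$. ■

*Proof of Lemma 3:* For $V\subseteq U$, let $K_V$ be the corresponding principal submatrix of $K_\sigma$, and let $D(V)=\det(I-K_V)$. Since $\rho(K_V)<1$, we have $D(V)>0$. The weight of a walk is the product of the entries of $K_{\sigma'}$ along it.

(i) By Cramer's rule,

$$\frac{D(V-j)}{D(V)}=[(I-K_V)^{-1}]_{j,j}=\sum_{k\ge0}[K_V^k]_{j,j}.$$

This is the total weight of closed walks at $j$ within $V$, including the empty walk. It is at least one. Together with $D(\emptyset)=1$, this proves (i).

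(ii) The identity is the Schur complement formula. Suppose $r<1$. For $0\le t\le1$, the loop gain computed from $tK_{\sigma'}$ is at most $r$, so $\det(I-tK_{\sigma'})>0$. Thus $K_{\sigma'}$ has no real eigenvalue in $[1,\infty)$. By the Perron–Frobenius theorem, $\rho(K_{\sigma'})<1$.

(iii) We use the standard loop erasure decomposition [19]. By (7), $r$ is the total weight of the nonempty walks from $i$ to $i$ whose interior lies in $U$. Given such a walk, let $j_1$ be the vertex after $i$. Let $j_{t+1}$ be the vertex after the last visit to $j_t$, stopping on reaching $i$. This produces a loop $c=(i,j_1,\dots,j_s)$.

The walks that produce $c$ are obtained, each exactly once, by inserting at every $j_t$ a closed walk within $U_t=U\setminus\{j_1,\dots,j_{t-1}\}$. Their total weight is

$$K_c\prod_{t=1}^s\frac{D(U_{t+1})}{D(U_t)}=\pi_c.$$

Hence $\sum_c\pi_c=r$. By the same decomposition, the sum of $\pi_c$ over loops that begin with $i,j_1,\dots,j_t$ is

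$$K_{i,j_1}\cdots K_{j_{t-1},j_t}\,\frac{D(U_t)}{D(U)}\,\big[(I-K_{U_t})^{-1}K_{U_t,i}\big]_{j_t}.$$

These sums and (8) can be computed in polynomial time, so the loop can be drawn one vertex at a time. ■

*Proof of Theorem 2:* Admission preserves feasibility by Lemma 3(ii). Releases and drops preserve it because they pass to a principal submatrix.

The *record* of a run lists, for each attempt, either the word "admit" or the loop drawn. Loops are listed as sequences of channels, and routes are not recorded. By (A.ii.1) and the least-index rule, the record determines the progress through the add/drop sequence, the admitted set, and the channel that makes the next attempt.

For a loop $c$, let $\overline K_c$ be the expectation of $K_c$ when its channels draw their routes independently. For a record $\omega$, let $W(\omega)$ be the product of $\overline K_c$ over its loops, with multiplicity. Write $x(\sigma)=\prod_jx_{\sigma_j}$. We claim that after each attempt or event, for every record $\omega$ and every feasible routing $\sigma$ of the admitted set,

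$$\Pr[\text{record }\omega,\ \text{routing }\sigma]\le W(\omega)\,x(\sigma)\,D(\sigma). \tag{12}$$

This holds for the empty network, and marking a channel as waiting changes neither side. There are three other transitions.

*Admission on route $R$.* The new routing $\sigma'$ determines both $\sigma$ and $R$. By Lemma 3(ii), its joint probability with the extended record is at most

$$W(\omega)x(\sigma)D(\sigma)\,x_R(1-r)=W(\omega)x(\sigma')D(\sigma').$$

*Release of loop $c$, leaving routing $\tau$.* Given $\sigma$ and the trial route $R$, this outcome has probability at most $\pi_c$, whether or not $r<1$. Sum over $R$ and over the feasible $\sigma$ with $\sigma-c=\tau$. The joint probability is at most

$$\sum_{\sigma,R}W(\omega)x(\sigma)D(\sigma)\,x_R\,K_c\frac{D(\tau)}{D(\sigma)}\le W(\omega)\,\overline K_c\,x(\tau)D(\tau).$$

In the last step $D(\sigma)$ cancels. The remaining terms are nonnegative, so the sum can be extended to all routes of the channels in $c$.

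*Drop of channel $j$, leaving routing $\tau$.* Lemma 3(i) gives $D(\sigma)\le D(\tau)$. Summing over the route of $j$ gives at most $W(\omega)x(\tau)D(\tau)$.

This proves (12). Summing over $\sigma$ and using $D\le1$, we find $\Pr[\omega]\le W(\omega)$.

Let $k_s$ be the size of the loop at attempt $s$, with $k_s=0$ for admission. Put $f(0)=1$ and $f(k)=\epsilon\lambda^{k-1}$ for $k\ge1$. The sum of $\overline K_c$ over the loops of size $k$ that start at a given channel is at most $f(k)$, because its terms occur among those on the left of (5). Summing over records one attempt at a time, starting from the last, gives

$$\Pr[T\ge t\text{ and the first }t\text{ sizes are }k_1,\dots,k_t]\le\prod_{s=1}^tf(k_s).$$

Attempt $s$ changes the number of admitted channels by $1-k_s$. Hence $\sum_{s\le t}(1-k_s)$ equals the number currently admitted plus the number dropped so far, which is at most $n$.

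Let $z=\lambda+\sqrt{\lambda\epsilon}=\theta/\beta$, so that $\lambda<z<1$. Every possible sequence of sizes satisfies $z^{-n}\prod_sz^{1-k_s}\ge1$. Consequently,

$$\Pr[T\ge t]\le z^{-n}\Big(\sum_{k\ge0}f(k)z^{1-k}\Big)^t=z^{-n}\Big(z+\frac{\epsilon z}{z-\lambda}\Big)^t=z^{-n}\theta^t.$$

This is the first bound in (9). It equals $\theta^{t-t_0}$, where $t_0=n+n\ln\beta/\ln(1/\theta)$. Therefore

$$\mathbb ET\le\int_0^\infty\min(1,\theta^{t-t_0})\,dt=t_0+\frac1{\ln(1/\theta)},$$

which is the second bound. Finally, each addition and each rerouting accounts for a separate successful attempt, so there are at most $T-n$ reroutings. ■

## APPENDIX III
### PROOF OF THEOREM 3

We compute route distributions by multiplicative price updates, in the manner of [25], and then apply Corollary 1.

We use the following result of Lorenz and Raz [26]. Given a directed graph with nonnegative link costs and delays, and a feasible delay bound, one can find a path between two given nodes that obeys the bound and costs at most $1+\eta$ times the minimum among such paths. The time is polynomial in the graph size and $1/\eta$.

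Take $\eta=\delta/14$, so that $(1+\eta)^7\le1+\delta$. Let

$$\epsilon_0=\max_i\min_{R\in\mathcal A_i}\|b_R\|^2.$$

Giving each channel a route of least norm, and bounding a Gram matrix by its trace, shows with (6) that

$$\epsilon_0\le\epsilon^*\le\rho^*\le\kappa m\epsilon_0.$$

We try all pairs $\bar\epsilon\le\bar\rho$ from the grid $\epsilon_0(1+\eta)^j$, $j\ge0$, up to $(1+\eta)\kappa m\epsilon_0$. Call a pair *correct* if its entries are the least grid points not below $\epsilon^*$ and $\rho^*$, respectively.

For each pair, set $B=(1+\eta)^3\bar\rho L/\eta$ and $y_l=1$ for all $l$. Repeat the following round $J=\lceil\eta^{-3}L\ln(2L)\rceil$ times.

1. Define $v>0$ by $v_l^2=y_l/\sum_ky_k+\eta/L$. Thus $\|v\|^2=1+\eta$.
2. For each $i$, find $R_i\in\mathcal A_i$ with $\|b_{R_i}\|^2\le\bar\epsilon$ that minimizes $b_R^Tv$ under this constraint to within a factor $1+\eta$. Both quantities are additive along a route, so [26] applies. Explicit lists are searched directly.
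3. Compute $d_l=\sum_ib_{R_i}(l)\,(b_{R_i}^Tv)/v_l$, and replace $y_l$ by $y_l(1+\eta d_l/B)$.

Let $x_R$ be the fraction of rounds in which $R$ is selected, and let $\bar d_l$ be the average of $d_l$. Then $\epsilon_x\le\bar\epsilon$. For $b\ge0$ and any $\xi$, the Cauchy–Schwarz inequality gives

$$(b^T\xi)^2\le(b^Tv)\sum_l\frac{b(l)\,\xi_l^2}{v_l}.$$

Summing over channels and averaging over rounds yields $M\preceq\operatorname{diag}(\bar d)$. We accept the pair if

$$\max_l\bar d_l\le(1+\eta)^5\bar\rho. \tag{13}$$

We show that the correct pair is accepted. For that pair, $\sigma_i^*$ satisfies the constraint in step 2. Also, $\|\sum_ib_{\sigma_i^*}b_{\sigma_i^*}^T\|\le\rho^*$ by (6). Hence in every round

$$\sum_lv_l^2d_l=\sum_i(b_{R_i}^Tv)^2\le(1+\eta)^2\rho^*\|v\|^2\le\frac{B\eta}L.$$

Since $v_l^2\ge\eta/L$, we have $d_l\le B$. Since $v_l^2\ge y_l/\sum_ky_k$, the sum of the $y_l$ grows by a factor of at most $1+\eta^2/L$ per round. Using $1+\eta t\ge(1+\eta)^t$ for $0\le t\le1$, we obtain after the last round

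$$(1+\eta)^{J\bar d_l/B}\le y_l\le L\exp(J\eta^2/L).$$

Take logarithms and use $\ln(1+\eta)\ge\eta/(1+\eta)$. Then

$$\bar d_l\le\frac{B(1+\eta)}{\eta}\cdot\frac{\eta^3+\eta^2}L=(1+\eta)^5\bar\rho,$$

which is (13).

Now choose the accepted pair with least $\sqrt{\bar\rho}+\sqrt{\bar\epsilon}$. By Lemma 2(ii), its distributions make the channels $(\kappa(1+\eta)^5\bar\rho,\ \kappa\bar\epsilon)$-bounded. Here $\beta\le2$, because $\bar\epsilon\le\bar\rho$. Corollary 1, with tolerance $\eta$, uses $O(m/\eta)$ expected attempts and returns a routing with

$$\rho(K_\sigma)\le(1+\eta)^6\kappa\big(\sqrt{\bar\rho}+\sqrt{\bar\epsilon}\big)^2\le(1+\eta)^7\kappa\big(\sqrt{\rho^*}+\sqrt{\epsilon^*}\big)^2.$$

Each attempt takes polynomial time by Lemma 3. This proves (10). ■

## APPENDIX IV
### PROOF OF THEOREM 4

We specify routes as sets of links. Any family of sets can be realized by paths: place all the links in series and give each a parallel flat-gain bypass. If $\gamma_ia_{l,i}\le\zeta$ on the bypasses, they change $\|b_R\|^2$, $\|M\|$ and $\rho(K_\sigma)$ by at most $mL\zeta$. Both constructions have slack, so we take $\zeta$ to be a sufficiently small multiple of $1/(mL)$ and omit the bypasses.

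*(i)* Choose $0<\lambda'<\lambda$, $0<\epsilon'<\epsilon$ and a positive integer $H$ such that

$$\frac H{H+1}\big(\sqrt{\lambda'}+\sqrt{\epsilon'}\big)^2>C.$$

Then choose integers $d$ and $s$ such that $\lambda'/d+\epsilon'<\epsilon$ and $(\sqrt{\lambda'}+\sqrt{\epsilon'/s})^2<\lambda$.

Arrange flat-gain links as the vertices of a rooted tree with levels $0,\dots,H$. Each link at a level less than $H$ owns $d$ channels, and each of these channels has $s$ routes. A route consists of the owning link and one child link, with a different child for every route. Choose the noise levels so that $b_R$ equals $\sqrt{\lambda'/d}$ on the owning link and $\sqrt{\epsilon'}$ on the child. Let $x_R=1/s$.

Write $M=(F_1+F_2)(F_1+F_2)^T$, where the columns of $F_1$ and $F_2$ are the owner and child parts of the vectors $b_R/\sqrt s$. The matrices $F_1F_1^T$ and $F_2F_2^T$ are diagonal, with entries at most $\lambda'$ and $\epsilon'/s$, respectively. Thus $\|M\|<\lambda$ and $\epsilon_x<\epsilon$. By Lemma 2(ii), the instance is $(\lambda,\epsilon)$-bounded.

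Fix any routing. Call the root active, and call a link active if it is the child selected by a channel owned by an active link. Level $k$ has $d^k$ active links. Let $\xi$ equal $d^{-k/2}$ on these links and zero on inactive links. Then $\|\xi\|^2=H+1$, and

$$\sum_i(b_{\sigma_i}^T\xi)^2\ge\sum_{k=0}^{H-1}d^{k+1}\left(\frac{\sqrt{\lambda'}+\sqrt{\epsilon'}}{d^{(k+1)/2}}\right)^2=H\big(\sqrt{\lambda'}+\sqrt{\epsilon'}\big)^2.$$

Hence $\rho(K_\sigma)=\|\sum_ib_{\sigma_i}b_{\sigma_i}^T\|>C$.

*(ii)* The construction uses partition systems, as in Feige [28] and in the factor-2 hardness proof for linear congestion games by Paccagnan and Gairing [29].

We start from the following form of Label Cover [27], [28]. An instance is a bipartite graph on $\mathcal M\cup V$, with degree $d$ on $\mathcal M$ and degree $\Delta$ on $V$, and a map $\psi_{iv}:\Sigma\to\Sigma'$ for each edge. Labels $\ell_i\in\Sigma$ and $\ell_v\in\Sigma'$ satisfy the edge if $\psi_{iv}(\ell_i)=\ell_v$. For every $\eta>0$, there are constant degrees and alphabets for which it is NP-hard to distinguish two cases: some labeling satisfies all edges, or every labeling satisfies at most a fraction $\eta$ of them.

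The channels are the members of $\mathcal M$, with equal targets. Let $N(\cdot)$ denote a neighborhood in the graph. Create a two-span link for every triple

$$(v,\phi,\chi),\qquad v\in V,\quad\phi:\Sigma'\to N(v),\quad\chi:N(v)\to\{1,g^2\}.$$

On this link, channel $i\in N(v)$ has gain shape $\chi(i)$, and all other channels have gain shape 1. For distinct $i,j\in N(v)$, the factor $S_{l,i,j}$ equals 1 for half the choices of $\chi$ and $\kappa$ for the other half. The number of links is linear in $|V|$.

For each label $\ell\in\Sigma$, channel $i$ has the route consisting of all links $(v,\phi,\chi)$ with $v\in N(i)$ and $\phi(\psi_{iv}(\ell))=i$. Each route has $d\,\Delta^{|\Sigma'|-1}2^\Delta$ links. Set $\gamma_ia_{l,i}$ equal to the reciprocal of this number, so that $K_{R,R}=1$.

A routing is now a labeling of $\mathcal M$. Consider distinct channels $i,j$ with a common neighbor $v$. If their projected labels at $v$ agree, they share no link of $v$. Otherwise they share $\Delta^{|\Sigma'|-2}2^\Delta$ such links, which contribute $(1+\kappa)/(2d\Delta)$ to the $(i,j)$ entry of $K_\sigma$.

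In the first case, some routing therefore has $K_\sigma=I$, and $\rho^*=1$.

In the second case, fix any routing. Let $f_v$ be the largest fraction of $N(v)$ with a common projected label. Giving each $v$ that label satisfies a fraction of the edges equal to the average of the $f_v$, so this average is at most $\eta$. At least $\Delta^2(1-f_v)$ ordered pairs disagree at $v$. Since $dm=\Delta|V|$,

$$\rho(K_\sigma)\ge\frac{\mathbf 1^TK_\sigma\mathbf 1}{m}\ge1+\frac{1+\kappa}{2d\Delta m}\sum_v\Delta^2(1-f_v)\ge1+(1-\eta)\frac{1+\kappa}2.$$

As $\eta$ is arbitrary, the claim follows. ■
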